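# Solve for the Residual: A Short Proof of the Output-Gap Theorem for Gradient-Based Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-difference unlearning (GradDiff) generally returns a different model from the one obtained by retraining. For ridge regression, Zhao, Mohammadi Amiri and Magdon-Ismail gave two closed forms for the resulting output gap, together with a spectral condition under which they hold. Their proof treats these three assertions by three separate arguments. We derive all three from one substitution. Full-data training, retraining and GradDiff differ only in the weight placed on the forget loss, and at every weight stationarity reduces to a linear equation for the forget residual. Two values of the weight give the two closed forms, and varying the weight gives the spectral condition. The proof needs no push-through identity, determinant or matrix square root. The same substitution also recovers the formulas for reweighted, projected and locally linearized methods.

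## 1 Introduction

Machine unlearning seeks to remove the effect of selected training examples from a fitted model [2]. Retraining without those examples achieves this but is often costly. A common substitute is GradDiff [9], which lowers the loss on the retained examples while raising it on the examples to be forgotten.

Zhao et al. [13, Theorem 2] determined exactly how the outputs of this substitute differ from those of retraining in ridge regression. Their proof solves the normal equations in parameter space and moves the answer to output space with a push-through lemma. A second computation relates the residuals before and after retraining. A third converts positive definiteness of the Hessian into a bound on a leverage matrix.

We ask whether these steps need to be separate, and show that they do not. Once the forget residual is the unknown and the forget weight is left free, they are consequences of a single equation.

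This note contributes the following:

1. **One substitution for the whole theorem.** We prove [13, Theorem 2] under its original hypotheses, including both closed forms and both directions of the spectral equivalence. The complete proof is in Appendices A.1 and A.2.
2. **An interpretation of the inverse factor.** The vector called the effective residual in [13] is the actual forget residual of the GradDiff model.
3. **The remaining gap formulas.** The same argument gives Lemma 1, Theorem 1 and Propositions 1 and 2 of [13].

## 2 Related Work

### 2.1 Gradient-based unlearning

Mavrothalassitis et al. [10] study why ascent on the forget loss can fail, and Xie et al. [12] give statistical rates for GradDiff. All the gap formulas below are those of Zhao et al. [13]. We know of no other written proof of their full theorem.

### 2.2 Case deletion and case weights

Exact deletion formulas for least squares are classical. They are often derived from the Woodbury identity, as in [6, Proposition 3.2]; Hager [5] surveys that identity's history. The leave-one-out argument of Craven and Wahba [3] instead finds an equation for the deleted residual. Block versions appear in [7, Appendix A] and, for data deletion, in [8]. Joining the full and deleted fits by a continuous case weight is also standard [11], [4, Problem 19.15]. GradDiff continues that path to negative weights.

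### 2.3 Elimination and definiteness

The closest argument to ours is the textbook derivation of the matrix inversion lemma, which introduces an auxiliary variable and eliminates the original one [1, Appendix C.4.3]. Our substitution is this device, with the forget residual as the auxiliary variable. Zhao et al. use one direction of it, at the full-data weight, to prove their Lemma 1. Tracking definiteness along a path of invertible symmetric matrices is likewise standard.

We claim none of these devices as new. Our observation is that one elimination, performed reversibly and at an arbitrary weight, makes the other matrix computations unnecessary. Section 5 gives the comparison.

## 3 Problem Setup

This section fixes notation, following [13]. There are $n$ training examples, of which $m\ge1$ are to be forgotten. The retain data are $X_r\in\mathbb R^{(n-m)\times d}$ and $y_r\in\mathbb R^{n-m}$. The forget data are $X_f\in\mathbb R^{m\times d}$ and $y_f\in\mathbb R^m$. For $\lambda>0$, define the forget residual, retain objective and forget loss by

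$$
e(\theta)=X_f\theta-y_f,\qquad
\mathcal R(\theta)=\tfrac1{2n}\|X_r\theta-y_r\|^2+\tfrac\lambda2\|\theta\|^2,\qquad
\mathcal F(\theta)=\tfrac1{2n}\|e(\theta)\|^2 .
$$

**The retrained reference.** The quadratic $\mathcal R$ has Hessian $H_r=\frac1nX_r^\top X_r+\lambda I\succ0$ and unique minimizer $\theta_r^\star$. Hence

$$
\nabla\mathcal R(\theta)=H_r(\theta-\theta_r^\star). \tag{1}
$$

The full-data model $\theta^\star$ minimizes $\mathcal R+\mathcal F$. Write $e_f^-=e(\theta_r^\star)$ and $e_f^+=e(\theta^\star)$.

**Gradient-difference unlearning.** For $\rho>0$, the GradDiff model $\theta_\rho^{\mathrm{GDiff}}$ minimizes $\mathcal R-\rho\mathcal F$. Its output gap on evaluation inputs $X_a$ is $X_a(\theta_\rho^{\mathrm{GDiff}}-\theta_r^\star)$. The leverage matrices are

$$
K_{af}=X_aH_r^{-1}X_f^\top,\qquad K_{ff}=X_fH_r^{-1}X_f^\top .
$$

## 4 Output-Space Gap Analysis

We first treat GradDiff in the linear setting, then the other linear methods, and finally the local nonlinear predictor.

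### 4.1 Linear squared-loss analysis

For real $t$, consider the quadratic

$$
Q_t(\theta)=\mathcal R(\theta)-\tfrac t2\|e(\theta)\|^2,
\qquad\text{with Hessian}\qquad M_t=H_r-tX_f^\top X_f .
$$

The values $t=-1/n$, $t=0$ and $t=\rho/n$ give full-data training, retraining and GradDiff, respectively.

**Lemma 1 (Residual equation).** *For every real $t$, a vector $\theta$ is a stationary point of $Q_t$ with forget residual $u$ if and only if*

$$
\theta=\theta_r^\star+tH_r^{-1}X_f^\top u
\qquad\text{and}\qquad
(I-tK_{ff})\,u=e_f^- . \tag{2}
$$

*Consequently, $M_t$ is invertible if and only if $I-tK_{ff}$ is.*

Appendix A.1 gives the proof. The first equation says how the residual moves the model. The second says that the moved model has that residual.

**Theorem 1 (GradDiff output gap; [13, Theorem 2]).** *Let $\rho>0$. The matrix $H_r-\frac\rho nX_f^\top X_f$ is positive definite if and only if $\frac\rho n\lambda_{\max}(K_{ff})<1$. In that case $\theta_\rho^{\mathrm{GDiff}}$ exists and is unique, and for every $X_a$,*

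$$
X_a(\theta_\rho^{\mathrm{GDiff}}-\theta_r^\star)
=\tfrac\rho nK_{af}\big(I-\tfrac\rho nK_{ff}\big)^{-1}e_f^- , \tag{3}
$$

$$
X_a(\theta_\rho^{\mathrm{GDiff}}-\theta_r^\star)
=\tfrac\rho nK_{af}\big(I-\tfrac\rho nK_{ff}\big)^{-1}\big(I+\tfrac1nK_{ff}\big)e_f^+ . \tag{4}
$$

Appendix A.2 proves this by reading Lemma 1 at $t=\rho/n$, at $t=-1/n$, and on the interval $[0,\rho/n]$. The first reading also identifies the effective residual:

$$
\big(I-\tfrac\rho nK_{ff}\big)^{-1}e_f^-=e(\theta_\rho^{\mathrm{GDiff}}).
$$

The second reading describes the effect of retraining itself.

**Corollary 1 (Effect of retraining; [13, Lemma 1 and Theorem 1]).** *The matrix $I+\frac1nK_{ff}$ is invertible and maps $e_f^+$ to $e_f^-$. For every $X_a$,*

$$
X_a(\theta_r^\star-\theta^\star)=\tfrac1nK_{af}e_f^+
=\tfrac1nK_{af}\big(I+\tfrac1nK_{ff}\big)^{-1}e_f^- .
$$

See Appendix A.3 for the proof.

### 4.2 Unified method view

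Put $t=\rho/n$. Each fixed-weight or fixed-projector linear method in [13] has a stationarity condition of the form

$$
A(\theta-\theta_0)=t\,PX_f^\top W\,e(\theta), \tag{5}
$$

where $A$ is invertible and $P$, $W$ are fixed matrices. Write $L_{af}=X_aA^{-1}PX_f^\top$ and $L_{ff}=X_fA^{-1}PX_f^\top$.

**Proposition 1 (Other linear methods; [13, Proposition 1]).** *Equation (5) has a unique solution if and only if $I-tWL_{ff}$ is invertible. That solution satisfies*

$$
X_a(\theta-\theta_r^\star)=X_a(\theta_0-\theta_r^\star)+tL_{af}(I-tWL_{ff})^{-1}W\,e(\theta_0).
$$

Appendix A.4 gives the proof. The following choices yield the corresponding rows of [13, Table 1], using $e(0)=-y_f$ for the last two.

| Method | $A$ | $\theta_0$ | $P$ | $W$ |
|---|---|---|---|---|
| GradDiff | $H_r$ | $\theta_r^\star$ | $I$ | $I$ |
| NPO, SimNPO | $H_r$ | $\theta_r^\star$ | $I$ | frozen sigmoid weights |
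| ProjGD | $H_r$ | $\theta_r^\star$ | fixed projector | $I$ |
| Pure GA | $\lambda I$ | $0$ | $I$ | $I$ |
| IMU | $\lambda I$ | $0$ | $I$ | fixed influence weights |

When (5) comes from a quadratic with positive definite Hessian, its solution is the unique minimizer. The remaining row of that table is the Newton step $\theta^\star+\frac1nH_r^{-1}X_f^\top e_f^+$. By (2) at $t=-1/n$, this equals $\theta_r^\star$, so its gap is zero.

### 4.3 Local nonlinear approximation

For a nonlinear model, let $H\succ0$ be the local retain curvature at $\theta_r^\star$, and let $J_f$, $J_a$ be the stacked output Jacobians there. Let $\delta$ and $B$ be the gradient and Hessian of the summed forget loss with respect to the outputs. Again put $t=\rho/n$.

**Proposition 2 (Local predictor; [13, Proposition 2]).** *If $H-tJ_f^\top BJ_f\succ0$, then the predictor $\widehat\Delta=t(H-tJ_f^\top BJ_f)^{-1}J_f^\top\delta$ satisfies*

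$$
\widehat\Delta=tH^{-1}J_f^\top\big(I-tBJ_fH^{-1}J_f^\top\big)^{-1}\delta .
$$

Appendix A.5 gives the proof. Multiplying by $J_a$ gives the predicted output gap.

## 5 Limitations and Discussion

Theorem 1 makes three assertions. The table compares their treatment here with the original proof, and with a proof assembled from the shortest textbook arguments we know for each.

| Assertion | Zhao et al. [13] | Textbook arguments | This note |
|---|---|---|---|
| Formula (3) | Subtract normal equations, then apply a push-through lemma whose proof invokes Sylvester's determinant identity | Auxiliary-variable elimination [1, C.4.3] | Lemma 1 at $t=\rho/n$ |
| Formula (4) | Subtract a second pair of normal equations | Block leave-out argument [3, 7] | Lemma 1 at $t=-1/n$ |
| Spectral condition | Conjugate by $H_r^{-1/2}$, then compare the nonzero spectra of two matrix products | Apply the Schur complement criterion twice [1, A.5.5] | Lemma 1 on $[0,\rho/n]$ |

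The first two routes use a separate matrix argument in each row. Ours makes one substitution in total. Beyond basic facts about symmetric matrices and square linear systems, it uses only the intermediate value theorem.

The original proof is already elementary, so the gain lies in length and in the number of ingredients. The scope of the results is unchanged. In particular, Proposition 2 is an identity for a local predictor and does not bound that predictor's error.

## 6 Conclusion

We reproved the linear output-gap theorem for GradDiff by solving for the forget residual. Stationarity at any forget weight reduces to $(I-tK_{ff})u=e_f^-$. This equation gives the gap, converts between the two residuals, and locates the weight at which the objective stops being strictly convex.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

By (1), $\nabla Q_t(\theta)=H_r(\theta-\theta_r^\star)-tX_f^\top e(\theta)$. Thus $\theta$ is stationary with residual $u$ exactly when

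$$
\theta=\theta_r^\star+tH_r^{-1}X_f^\top u
\qquad\text{and}\qquad
u=X_f\theta-y_f .
$$

Given the first equation, the second reads $u=e_f^-+tK_{ff}u$. So this pair is equivalent to (2).

The solutions of $\nabla Q_t(\theta)=0$ therefore correspond one-to-one to those of $(I-tK_{ff})u=e_f^-$. These are square linear systems, with matrices $M_t$ and $I-tK_{ff}$, and such a system has exactly one solution precisely when its matrix is invertible. ∎

### A.2 Proof of Theorem 1

**The closed forms.** Suppose $M_{\rho/n}\succ0$. Then $Q_{\rho/n}$ has a unique minimizer $\theta_\rho^{\mathrm{GDiff}}$, and $I-\frac\rho nK_{ff}$ is invertible by Lemma 1. In (2) at $t=\rho/n$, solve the second equation for $u$ and multiply the first by $X_a$. This gives (3). Since $\theta^\star$ is stationary for $Q_{-1/n}$, (2) also gives $(I+\frac1nK_{ff})e_f^+=e_f^-$, which turns (3) into (4).

**The spectral condition.** The smallest eigenvalue

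$$
\lambda_{\min}(M_t)=\min_{\|v\|=1}\big(v^\top H_rv-t\|X_fv\|^2\big)
$$

is positive at $t=0$, nonincreasing in $t$, and continuous, with Lipschitz constant $\|X_f\|_2^2$. Hence

$$
\begin{aligned}
M_{\rho/n}\succ0
&\iff M_t\text{ is invertible for all }t\in[0,\rho/n] &&\text{(intermediate value theorem)}\\
&\iff I-tK_{ff}\text{ is invertible for all }t\in[0,\rho/n] &&\text{(Lemma 1)}\\
&\iff K_{ff}\text{ has no eigenvalue in }[n/\rho,\infty).
\end{aligned}
$$

Since $K_{ff}$ is symmetric, the last condition is $\frac\rho n\lambda_{\max}(K_{ff})<1$. ∎

### A.3 Proof of Corollary 1

Since $M_{-1/n}\succ0$, Lemma 1 shows that $I+\frac1nK_{ff}$ is invertible. At $t=-1/n$, the two equations (2) read

$$
\theta_r^\star-\theta^\star=\tfrac1nH_r^{-1}X_f^\top e_f^+,
\qquad
\big(I+\tfrac1nK_{ff}\big)e_f^+=e_f^- .
$$

Multiply the first by $X_a$ and solve the second for $e_f^+$. ∎

### A.4 Proof of Proposition 1

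Write (5) as the pair

$$
\theta=\theta_0+tA^{-1}PX_f^\top u,\qquad u=We(\theta).
$$

Given the first equation, the second reads $(I-tWL_{ff})u=We(\theta_0)$. The solutions of this square system correspond one-to-one to those of (5), which proves the uniqueness criterion. Solving for $u$ and inserting the first equation into $X_a(\theta-\theta_r^\star)$ gives the formula. ∎

### A.5 Proof of Proposition 2

The predictor is the unique solution of $(H-tJ_f^\top BJ_f)\Delta=tJ_f^\top\delta$. Write this equation as the pair

$$
\Delta=tH^{-1}J_f^\top u,\qquad u=\delta+BJ_f\Delta .
$$

Given the first equation, the second reads $(I-tBJ_fH^{-1}J_f^\top)u=\delta$. This square system therefore also has exactly one solution, so its matrix is invertible. Solving for $u$ gives the formula. ∎
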